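# A One-Lemma Proof of the Exchangeable Tensor Layer Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Hartford, Graham, Leyton-Brown and Ravanbakhsh (2018) characterized the neural layers that commute with permutations along the axes of a tensor and with no other permutation of its entries. Their theorem says that a certain tying of the weights is forced by equivariance, and that it creates no unwanted symmetry. The proofs we know give these two claims separate arguments. We derive both from one elementary fact: a partial map on the index set that preserves coordinate agreements extends to a permutation along the axes. Applied to two indices, this fact forces the ties. Applied to all indices, it excludes every other symmetry. The proof handles all tensor shapes at once, uses no induction or outside result, and requires only an injective activation. It also bypasses two faulty steps in the original argument and extends to sparse inputs.

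## 1. Introduction

Consider a table of ratings with a row for each of $N$ users and a column for each of $M$ movies. Renumbering the users or the movies loses no information, whereas an arbitrary shuffle of the $NM$ cells can destroy the record of who rated what. We call the renumberings *legal*, and use the same word for independent permutations along the axes of a tensor. A layer that processes such data should commute with the legal permutations, and only with those.

Hartford et al. (2018, Theorem 5.1) determine how to build such a layer, generalizing the one-axis layer of Zaheer et al. (2017). The weight joining two cells should depend only on the set of coordinates in which the cells agree. It is immediate that this scheme is equivariant, so the substance of the theorem lies in two further claims. The first is *maximality*: every equivariant layer obeys the scheme. The second is *exactness*: when its parameters are distinct, the layer commutes with no illegal permutation.

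These look like different problems, since maximality asks us to construct permutations and exactness asks us to rule them out. Our observation is that one construction solves both. In each case we hold a map that preserves coordinate agreements, and we want a legal permutation that coincides with it on its domain. For maximality the domain is a pair of cells. For exactness it is the whole tensor. The size of the domain plays no role in the construction, so exactness needs no argument of its own.

Section 2 presents the matrix case, and Section 3 compares our approach with earlier proofs. Section 4 states the theorem for tensors, the proposition behind it, and a consequence for sparse data. Proofs are in the appendix, where B.1 and B.2 contain the entire proof of the main theorem.

## 2. Exchangeable Matrix Layer

Throughout, $\sigma:\mathbb R\to\mathbb R$ is an injective function applied entrywise. This includes every strictly monotonic activation. A fully connected layer on $X\in\mathbb R^{N\times M}$, with weights $W$ and bias $B$, has output

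$$
Y_{n,m}=\sigma\Big(\sum_{n',m'}W_{(n,m),(n',m')}X_{n',m'}+B_{n,m}\Big).
$$

**Definition 2.1 (exchangeable matrix layer, simplified).** The layer is *exchangeable* if $Y(PXQ)=P\,Y(X)\,Q$ for every $X$ and all permutation matrices $P$ and $Q$ of orders $N$ and $M$.

As in Hartford et al., the matrix definition omits exactness, which enters in Section 4. Write $\mathbf 1_N$ for the all-ones column vector and $J_N=\mathbf 1_N\mathbf 1_N^{\mathsf T}$.

**Theorem 2.1 (Hartford et al., 2018, Theorem 2.1).** *A fully connected layer is an exchangeable matrix layer if and only if, for some $v_1,\dots,v_5\in\mathbb R$,*

$$
Y=\sigma\Big(v_1X+\frac{v_2}{N}J_NX+\frac{v_3}{M}XJ_M+\frac{v_4}{NM}J_NXJ_M+v_5\mathbf 1_N\mathbf 1_M^{\mathsf T}\Big).\tag{1}
$$

The idea of our proof is already visible for matrices. Move some of the cells so that two of them share a row afterwards exactly when they shared one before, and likewise for columns. The move then tells each row it touches where to go, without conflicts or collisions, and the untouched rows can fill the remaining places. The same holds for columns. So the move is part of a legal permutation, whether it involved two cells or all of them.

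## 3. Comparison with Earlier Proofs

### 3.1 The Original Argument

Hartford et al. obtain equivariance from a theorem of Ravanbakhsh et al. (2017). For exactness, they use induction on the number of axes to find a slice that an illegal permutation splits (their Proposition 5.2). They then locate an entry at which two matrix products differ (their Proposition 5.3). Maximality requires a further matrix computation.

Two of these steps need repair. First, their Proposition 5.2 implies that every illegal permutation changes some index in at most one coordinate. On $\mathbb Z_3\times\mathbb Z_3$, however, the permutation

$$
(a,b)\mapsto(a+1,\;b+1+a^2)
$$

changes both coordinates of every index. It is illegal because it sends $(0,0)$ and $(1,0)$ to different columns.

Second, their proof of maximality uses a permutation that moves at most four cells. Such a permutation need not be legal: on a $3\times3$ matrix, every legal permutation other than the identity moves at least six cells. Our proof uses neither step.

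### 3.2 Related Literature

Maximality has several later proofs. Maron et al. (2019) use equality patterns of indices, Maron et al. (2020) count dimensions with a trace formula, and Sverdlov (2026) treats matrices by Schur's lemma. These arguments describe the equivariant linear maps and do not address exactness. Graham et al. (2019) extend the full theorem to coupled tensors, and Hume et al. (2026) study unintended symmetries in general architectures.

Ravanbakhsh et al. (2017) relate exactness to the *2-closure* of a permutation group. Direct products of 2-closed groups are 2-closed (Grech et al., 2008). For two factors, the key step is that an automorphism of a suitably colored grid sends rows to rows and columns to columns (see Grech, 2019, Fact 2.2). The shortest complete proof we can assemble from this literature therefore has two parts: equality patterns for maximality, and the grid argument, iterated over the axes, for exactness. Our proof removes the second part, at no added cost to the first.

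The ingredients we keep are known. The passage from equivariance to symmetry of the weights, equation (5) below, is standard (Ravanbakhsh et al., 2017). On a single axis, Proposition 4.2 says that tuples with the same equality pattern differ by a permutation, which is the fact used by Maron et al. (2019). In group-theoretic language, the proposition says that the legal permutations form a *binary* group, and binary groups are known to be 2-closed (see Dalla Volta et al., 2017, Lemma 2.4). Related extension problems for Boolean-valued distances are studied by Avilés (2009). Our contribution is to reduce the whole layer theorem to this one step.

## 4. Extension to Tensors

Fix positive integers $N_1,\dots,N_D$ and let $\Omega=[N_1]\times\dots\times[N_D]$. We regard a tensor as a vector $x\in\mathbb R^\Omega$, so that $n$ and $m$ now denote $D$-tuples. A matrix $W\in\mathbb R^{\Omega\times\Omega}$ defines the layer $f_W(x)=\sigma(Wx)$.

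A permutation $g$ of $\Omega$ acts on tensors by $(P_gx)_{g(n)}=x_n$. It is *legal* if $g(n)=(g_1(n_1),\dots,g_D(n_D))$ for some permutations $g_i$ of $[N_i]$. The layer is *equivariant to $g$* if $f_W(P_gx)=P_gf_W(x)$ for all $x$.

**Definition 4.1 (exchangeable tensor layer).** The layer $f_W$ is an *exchangeable tensor layer* if it is equivariant to every legal permutation and to no other permutation of $\Omega$.

The *agreement set* of $n,m\in\Omega$ is

$$
E(n,m)=\{\,i\in[D]: n_i=m_i\,\}.\tag{2}
$$

We call $W$ *tied* if there are numbers $w_S$, one for each $S\subseteq[D]$, with

$$
W_{n,m}=w_{E(n,m)}\qquad\text{for all }n,m\in\Omega.\tag{3}
$$

**Theorem 4.1 (Hartford et al., 2018, Theorem 5.1).** *Let $\sigma$ be injective.*

*(a) The layer $f_W$ is equivariant to every legal permutation if and only if $W$ is tied.*

*(b) If $W$ is tied and the $w_S$ are pairwise distinct, then $f_W$ is equivariant to no illegal permutation.*

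*Thus every exchangeable tensor layer has the form (3), and every layer of the form (3) with distinct parameters is an exchangeable tensor layer.*

**The meaning of "distinct".** The original theorem is phrased as a single equivalence, with a distinct parameter for each $S$. Its proof assumes unequal values in one direction and derives only the ties in the other. These are the two implications stated above.

The asymmetry cannot be removed. The matrix $W=0$ is tied and gives a layer equivariant to every permutation, so (b) needs a hypothesis on the values. On the other hand, (5) shows that $W$ and $W+cI$ give layers with the same symmetries. Hence $w_{[D]}$ may equal another parameter in an exchangeable tensor layer. Section 4.1 gives a setting in which unequal values are also necessary.

Both parts of the theorem come from the following fact.

**Proposition 4.2.** *Let $A\subseteq\Omega$. A map $\varphi:A\to\Omega$ is the restriction of a legal permutation if and only if*

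$$
E(\varphi(n),\varphi(m))=E(n,m)\qquad\text{for all }n,m\in A.\tag{4}
$$

Maximality uses the case $A=\{n,m\}$, and exactness uses the case $A=\Omega$.

### 4.1 Sparse Inputs

Other choices of $A$ correspond to partially observed tensors. For a set $A\subseteq\Omega$ of observed cells, let $f_W^A(x)=\sigma(W_{A\times A}\,x)$ for $x\in\mathbb R^A$. This layer sums over observed cells, whereas the sparse layer of Hartford et al. averages over them.

A *relabeling* is a bijection $\varphi:A\to A'$ between subsets of $\Omega$, acting by $(P_\varphi x)_{\varphi(n)}=x_n$. The layer *respects* $\varphi$ if $f_W^{A'}(P_\varphi x)=P_\varphi f_W^A(x)$ for all $x\in\mathbb R^A$.

**Corollary 4.3.** *Suppose every $N_i\ge2$. The layer respects exactly those relabelings that are restrictions of legal permutations if and only if $W$ is tied and the $w_S$ with $S\ne[D]$ are pairwise distinct.*

## Conclusion

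A map that preserves agreement sets can be read off one axis at a time and completed to a legal permutation. This single construction shows both that the exchangeable tensor layer can have no more parameters and that it has no extra symmetries. Because it works on any set of cells, it also determines when a sparse layer has exactly the intended symmetries.

## A. Notation

- $[N]$: the set $\{1,\dots,N\}$.
- $\Omega=[N_1]\times\dots\times[N_D]$: the set of cells.
- $n_i$: the $i$-th coordinate of the cell $n$.
- $E(n,m)$: the set of coordinates in which $n$ and $m$ agree.
- $P_g$: the operator that moves the entry in cell $n$ to cell $g(n)$.
- $f_W(x)=\sigma(Wx)$: the layer, with $\sigma$ injective and applied entrywise.

## B. Proofs

### B.1 Proof of Proposition 4.2

A legal permutation satisfies (4) because each $g_i$ is injective.

Conversely, (4) says that for each $i$ and all $n,m\in A$,

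$$
n_i=m_i\iff\varphi(n)_i=\varphi(m)_i .
$$

So the rule $n_i\mapsto\varphi(n)_i$, for $n\in A$, is a well-defined injection from a subset of the finite set $[N_i]$ into $[N_i]$. Extend it to a permutation $g_i$ of $[N_i]$. Then $(g_1,\dots,g_D)$ agrees with $\varphi$ on $A$. ∎

### B.2 Proof of Theorem 4.1

In cell $g(n)$, the tensors $f_W(P_gx)$ and $P_gf_W(x)$ have the entries $\sigma\big(\sum_mW_{g(n),g(m)}x_m\big)$ and $\sigma\big(\sum_mW_{n,m}x_m\big)$. Since $\sigma$ is injective, $f_W$ is equivariant to $g$ if and only if

$$
W_{g(n),g(m)}=W_{n,m}\qquad\text{for all }n,m\in\Omega.\tag{5}
$$

**(a)** Legal permutations preserve $E$, so they satisfy (5) when $W$ is tied. Conversely, suppose that every legal permutation satisfies (5), and let $E(n,m)=E(n',m')$. The map $n\mapsto n'$, $m\mapsto m'$ is well defined, since $n=m$ forces $n'=m'$, and it satisfies (4). By Proposition 4.2 it extends to a legal permutation, so $W_{n',m'}=W_{n,m}$. Hence $W$ is tied.

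**(b)** When $W$ is tied with distinct $w_S$, condition (5) is exactly condition (4) for $\varphi=g$ and $A=\Omega$. By Proposition 4.2, any $g$ satisfying it is legal. ∎

### B.3 Proof of Corollary 4.3

The computation that gave (5) shows that the layer respects $\varphi:A\to A'$ if and only if $W_{\varphi(n),\varphi(m)}=W_{n,m}$ for all $n,m\in A$.

($\Leftarrow$) For $n=m$, both this equality and (4) hold automatically. For $n\ne m$, both agreement sets in (4) are proper subsets of $[D]$, so they are equal exactly when their weights are. Thus $\varphi$ is respected if and only if it satisfies (4), and Proposition 4.2 applies.

($\Rightarrow$) By Theorem 4.1(a), $W$ is tied, and so it is symmetric with constant diagonal. Suppose $w_S=w_T$ for proper subsets $S,T$ of $[D]$. Since every $N_i\ge2$, there are cells $n\ne m$ and $n'\ne m'$ with $E(n,m)=S$ and $E(n',m')=T$. The relabeling $n\mapsto n'$, $m\mapsto m'$ preserves weights, so it is respected. It is therefore the restriction of a legal permutation, which gives $S=T$. ∎

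### B.4 Proof of Theorem 2.1

Setting $X=0$ shows that either condition in the theorem forces the bias $B$ to be constant, say with value $v_5$. The function $t\mapsto\sigma(t+v_5)$ is injective. So by Theorem 4.1(a) with $D=2$, a layer with this bias is exchangeable if and only if $W$ is tied.

It remains to identify tied matrices with the linear parts in (1). Let $r$ and $c$ be the indicators of $n=n'$ and $m=m'$. Inside $\sigma$ in (1), the coefficient of $X_{n',m'}$ in entry $(n,m)$ is

$$
v_1rc+\frac{v_2}{N}c+\frac{v_3}{M}r+\frac{v_4}{NM}.
$$

This depends only on $(r,c)$, so it defines a tied matrix. Every tied matrix arises in this way, by taking

$$
\begin{aligned}
v_1&=w_{\{1,2\}}-w_{\{1\}}-w_{\{2\}}+w_\emptyset, & v_2&=N(w_{\{2\}}-w_\emptyset),\\
v_3&=M(w_{\{1\}}-w_\emptyset), & v_4&=NM\,w_\emptyset .
\end{aligned}
$$

∎
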